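# The Worst Iterates of the BFGS Method on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd and Nocedal showed that, on a uniformly convex function, any fraction $p<1$ of the BFGS iterates are good: in particular, the angle $\theta_k$ between the search direction and the negative gradient stays away from $\pi/2$. We ask how bad the other iterates can be. For the update in isolation they can be exponentially bad, but for the method they cannot. If the objective is uniformly convex with a Lipschitz gradient, and no step increases it, then the inverse Hessian approximations grow at most linearly, their condition numbers are $O(k^2)$, and the arithmetic mean of $1/\cos\theta_k$ is bounded. The constants do not depend on the dimension. Examples in three or more variables, using Armijo backtracking with standard parameters, show that these orders are attained, and that convergence on a twice continuously differentiable uniformly convex function need not be Q-linear.

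**Key words.** quasi-Newton methods, BFGS method, condition number, backtracking

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction

This paper determines how ill-conditioned the matrices of the BFGS method, and how poor its search directions, can become when a uniformly convex function $f$ is minimized over $\mathbf R^n$. The method is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad H_k=B_k^{-1}, \tag{1.1}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.2}$$

Here $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $B_1$ is symmetric positive definite. The quality of an iterate is measured by

$$\cos\theta_k=\frac{s_k^TB_ks_k}{\|s_k\|\,\|B_ks_k\|},\qquad q_k=\frac{s_k^TB_ks_k}{s_k^Ts_k}. \tag{1.3}$$

Byrd and Nocedal [1, Thm. 2.1] considered (1.2) for arbitrary pairs $(s_k,y_k)$ with

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge m>0,\qquad \frac{\|y_k\|^2}{y_k^Ts_k}\le M. \tag{1.4}$$

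They proved that for each $p\in(0,1)$ there are positive constants $\beta_1,\beta_2,\beta_3$ such that

$$\cos\theta_j\ge\beta_1,\qquad \beta_2\le q_j\le\beta_3 \tag{1.5}$$

for at least $\lceil pk\rceil$ of the indices $j\le k$. They called these the good iterates.

The theorem says little about the remaining iterates, since its constant $\beta_1$ has the form $e^{-C/(1-p)}$. The proof uses the function $\psi(B)=\operatorname{tr}B-\ln\det B$, which sees only the logarithms of the small eigenvalues. For the same reason it gives only $\|H_k\|\le e^{Ck}$. The determinant argument goes back to Powell [10], and it also underlies [2] and the recent complexity analyses [3], [6], [11], which control geometric means of quantities like (1.3). If the Hessian is Lipschitz continuous at the solution, the matrices are bounded [1, Thm. 3.2]. Without a continuity assumption of this kind, we know of no earlier polynomial bound on $\|H_k\|$ for BFGS with inexact line searches.

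In §2 we show that the exponential bounds cannot be avoided under (1.4) alone. We then derive a recursion that is available when the directions are generated by the matrices themselves, and that takes the place of the determinant. In §3 it is used to prove that, for uniformly convex $f$ with a Lipschitz gradient and any positive steplengths that do not increase $f$,

$$\|H_k\|=O(k),\qquad \operatorname{cond}(B_k)=O(k^2),\qquad \frac1k\sum_{j=1}^k\frac1{\cos\theta_j}=O(1).$$

Moreover, $\beta_1$, $\beta_2$ and $1/\beta_3$ can be taken proportional to $1-p$. In §4 we show that these orders are attained with a backtracking line search when $n\ge3$.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\preceq$ for the semidefinite ordering, and $\kappa=M/m$.

## 2. A recursion for the inverse matrices

The inverse form of (1.2) is

$$H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{y_ks_k^T}{y_k^Ts_k}. \tag{2.1}$$

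Note that $V_ky_k=0$ and $V_k^Ts_k=0$. A projection other than $0$ and $I$ has the same norm as its complement, so (1.4) gives

$$\|V_k\|^2\le\frac{\|y_k\|^2\|s_k\|^2}{(y_k^Ts_k)^2}\le\kappa. \tag{2.2}$$

When the pairs are arbitrary, $\|H_k\|$ can grow by this factor at every update.

*Example* 2.1. Let $n\ge2$, $\kappa>1$ and $B_1=MI$. Let $u$ be a unit eigenvector for the largest eigenvalue of $H_k$. Choose a unit vector $s_k\perp u$ and put $y_k=m(s_k+\sqrt{\kappa-1}\,u)$. Then (1.4) holds with equality, and $V_k^Tu=u-\sqrt{\kappa-1}\,s_k$. Hence $\|H_{k+1}\|\ge\kappa\|H_k\|$ and $\|B_{k+1}\|\ge M$. After $N\ge1$ such updates the condition number is at least $\kappa^N$.

Now take $s=\lambda_{\max}^{-1/2}v+\lambda_{\min}^{-1/2}u$, where $v$ and $u$ are unit eigenvectors for the largest and smallest eigenvalues of the current $B$, and take $y=Ms$. For this pair $\cos\theta\le2\kappa^{-N/2}$. The updated matrix has the eigenvalue $M$, so the process can be repeated. Thus (1.5) forces $\beta_1\le2\kappa^{-N/2}$ whenever $(N+1)(1-p)<1$.

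The BFGS method is not free to choose $s_k$ in this way, because its pairs satisfy

$$s_k=-\alpha_kH_kg_k,\qquad y_k=g_{k+1}-g_k,\qquad \alpha_k>0. \tag{2.3}$$

For the rest of this section the $g_k$ are any nonzero vectors for which (2.3) holds with $y_k^Ts_k>0$. They need not be gradients. We define

$$\rho_k=g_k^TH_kg_k,\qquad z_k=\frac{H_kg_k}{\rho_k}=\frac{s_k}{g_k^Ts_k},\qquad R_k=H_k-\rho_kz_kz_k^T. \tag{2.4}$$

Thus $R_k$ is what remains of $H_k$ when its part along the search direction is removed. It is immediate that

$$0\preceq R_k\preceq H_k,\qquad R_kg_k=0,\qquad z_k^Tg_k=1,\qquad \rho_k\|z_k\|^2=1/q_k. \tag{2.5}$$

To obtain a recursion for $R_k$, let

$$Q=I-g_kz_k^T,\qquad W=I-g_{k+1}z_k^T=Q-y_kz_k^T.$$

We compute $W^TH_{k+1}W$ in two ways. By (2.4), $Q^TH_kQ=R_k$ and $s_k^TQ=0$. Therefore $V_kW=Q$ and $s_k^TW=-(y_k^Ts_k)z_k^T$, and (2.1) gives

$$W^TH_{k+1}W=R_k+(y_k^Ts_k)z_kz_k^T.$$

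On the other hand, $H_{k+1}=R_{k+1}+\rho_{k+1}z_{k+1}z_{k+1}^T$, and by (2.5) we have $W^TR_{k+1}W=R_{k+1}$ and $W^Tz_{k+1}=z_{k+1}-z_k$. Comparing the two expressions, we obtain

$$R_{k+1}=R_k+(y_k^Ts_k)\,z_kz_k^T-\rho_{k+1}(z_{k+1}-z_k)(z_{k+1}-z_k)^T. \tag{2.6}$$

The factors $V_k$, which caused the growth in Example 2.1, have disappeared. Like (1.2), the recursion (2.6) subtracts one rank-one matrix and adds another that can be bounded without any knowledge of $B_k$. A trace argument can therefore be applied to the small eigenvalues of $B_k$ as well as to the large ones.

**Theorem 2.1.** *Let $B_1$ be symmetric positive definite. Suppose that* (1.2), (1.4) *and* (2.3) *hold for all $k$, with $g_k\neq0$, and that*

$$\frac{(y_k^Ts_k)\|s_k\|^2}{(g_k^Ts_k)^2}\le L. \tag{2.7}$$

*Define*

$$C_1=\|B_1\|+M,\qquad C_2=2\kappa(\|H_1\|+L)+2/m. \tag{2.8}$$

*Then, for every $k\ge1$,*

$$\|B_k\|\le C_1k,\qquad \|H_k\|\le C_2k, \tag{2.9}$$

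$$\sum_{j=1}^k\frac{q_j}{\cos^2\theta_j}\le C_1k,\qquad \sum_{j=1}^k\frac1{q_j}\le C_2k, \tag{2.10}$$

$$\sum_{j=1}^k\frac1{\cos\theta_j}\le\sqrt{C_1C_2}\;k. \tag{2.11}$$

*Proof.* We use the following observation twice. If $X$, $A$ and $P$ are positive semidefinite, $X\preceq A+P$, and $X$ has rank at most $r$, then

$$\operatorname{tr}X\le r\|A\|+\operatorname{tr}P. \tag{2.12}$$

To see this, sum the quadratic forms over an orthonormal basis of the range of $X$.

Summing (1.2) gives

$$B_{k+1}+\sum_{j=1}^k\frac{B_js_js_j^TB_j}{s_j^TB_js_j}=B_1+\sum_{j=1}^k\frac{y_jy_j^T}{y_j^Ts_j}.$$

The $j$th summand on the left has trace $q_j/\cos^2\theta_j$, and each summand on the right has trace at most $M$. This proves the first inequality in (2.9) and, by (2.12), the first in (2.10).

Summing (2.6) gives

$$R_k+\sum_{j=1}^{k-1}\rho_{j+1}(z_{j+1}-z_j)(z_{j+1}-z_j)^T=R_1+\sum_{j=1}^{k-1}(y_j^Ts_j)z_jz_j^T.$$

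By (2.4) and (2.7), each summand on the right has trace at most $L$. Hence

$$\|R_k\|\le\|H_1\|+(k-1)L, \tag{2.13}$$

and, by (2.12),

$$\sum_{j=1}^{k-1}\rho_{j+1}\|z_{j+1}-z_j\|^2\le(k-1)(\|H_1\|+L). \tag{2.14}$$

Since $V_k^Tz_k=0$, we may replace $H_k$ by $R_k$ in (2.1). Thus $\|H_{k+1}\|\le\kappa\|R_k\|+1/m$, and (2.13) gives the second inequality in (2.9).

To bound $1/q_{j+1}$, we use $V_j^Tz_j=0$ again and write

$$z_{j+1}=V_j^T(z_{j+1}-z_j)+\frac{y_j^Tz_{j+1}}{y_j^Ts_j}\,s_j.$$

The Cauchy–Schwarz inequality and the secant equation $H_{j+1}y_j=s_j$ give

$$\rho_{j+1}(y_j^Tz_{j+1})^2=\frac{(y_j^TH_{j+1}g_{j+1})^2}{g_{j+1}^TH_{j+1}g_{j+1}}\le y_j^TH_{j+1}y_j=y_j^Ts_j.$$

Therefore, by (1.4), (2.2) and (2.5),

$$\frac1{q_{j+1}}=\rho_{j+1}\|z_{j+1}\|^2\le2\kappa\,\rho_{j+1}\|z_{j+1}-z_j\|^2+\frac2m.$$

Summing, and using (2.14) and $1/q_1\le\|H_1\|\le C_2$, we obtain the second inequality in (2.10). Finally,

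$$\frac1{\cos\theta_j}=\Big(\frac{q_j}{\cos^2\theta_j}\Big)^{1/2}\Big(\frac1{q_j}\Big)^{1/2},$$

so (2.11) follows from (2.10) by the Cauchy–Schwarz inequality. □

The estimates involving only $C_1$ are Powell's trace argument [10], in a form independent of $n$. The new part of the theorem is the part involving $C_2$.

For the DFP update, a linear bound on $\|H_k\|$ follows directly from the formula, and the trace of $H_k$ appears in Powell's analysis with exact line searches [9]. In that case DFP and BFGS generate the same points, by Dixon's theorem [4], but the connection is lost when the searches are inexact. Matrices of the form $R_k$ are familiar from linearly constrained optimization, where a constraint normal takes the place of $g_k$ (Goldfarb [5]). Xie [12] uses the singular matrix $B_k-g_kg_k^T/\rho_k$ to obtain energy identities for $B_k$ on nonsmooth problems, and controls $H_k$ through its principal minors.

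## 3. Application to the BFGS method

We now show that (2.7) asks almost nothing of the line search.

*Assumption* 3.1. The function $f$ is differentiable, $f-\frac m2\|\cdot\|^2$ is convex for some $m>0$, and $\nabla f$ is Lipschitz continuous with constant $M$.

This assumption implies (1.4); see [8, §2.1]. We denote the minimizer by $x_*$. We suppose that $g_k\ne0$ for all $k$; if the method terminates, the bounds hold until it does.

**Theorem 3.1.** *Let $f$ satisfy Assumption* 3.1, *and let $x_1$ and the symmetric positive definite matrix $B_1$ be arbitrary. Let the BFGS method* (1.1)–(1.2) *use any steplengths $\alpha_k>0$ such that $f(x_{k+1})\le f(x_k)$. Then* (2.9)–(2.11) *hold, with $L=4\kappa/m$ in* (2.8). *In particular, for every $k$,*

$$\operatorname{cond}(B_k)\le C_1C_2k^2,\qquad \cos\theta_k\ge\frac1{\sqrt{C_1C_2}\,k}. \tag{3.1}$$

*Moreover, for any $p\in(0,1)$ and $k\ge1$, at least $\lceil pk\rceil$ of the indices $j\le k$ satisfy*

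$$\cos\theta_j\ge\frac{1-p}{2\sqrt{C_1C_2}},\qquad \frac{1-p}{2C_2}\le q_j\le\frac{\|B_js_j\|}{\|s_j\|}\le\frac{2C_1}{1-p}. \tag{3.2}$$

*Proof.* By uniform convexity,

$$0\ge f(x_{k+1})-f(x_k)\ge g_k^Ts_k+\tfrac m2\|s_k\|^2.$$

Thus $|g_k^Ts_k|\ge\frac m2\|s_k\|^2$. Since $y_k^Ts_k\le M\|s_k\|^2$, condition (2.7) holds with $L=4M/m^2$, and Theorem 2.1 applies.

By (2.10), each of the inequalities

$$\frac{q_j}{\cos^2\theta_j}\le\frac{2C_1}{1-p},\qquad \frac1{q_j}\le\frac{2C_2}{1-p}$$

fails for at most $(1-p)k/2$ indices $j\le k$. Both therefore hold for at least $\lceil pk\rceil$ indices. Their product gives the bound on $\cos\theta_j$. The other bounds follow from

$$q_j\le\frac{\|B_js_j\|}{\|s_j\|}=\frac{q_j}{\cos\theta_j}\le\frac{q_j}{\cos^2\theta_j}.\qquad\square$$

The proof uses $f$ only on the segments joining successive iterates. It therefore also applies under the assumptions of [1], where the Hessian bounds are imposed only on a convex initial level set.

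If $mI\preceq B_1\preceq MI$, then $C_1\le2M$ and $C_2\le12\kappa^2/m$, so that

$$\frac1k\sum_{j=1}^k\frac1{\cos\theta_j}\le5\kappa^{3/2}.$$

The proportion of iterates with $\cos\theta_j\le t$ is then at most $5\kappa^{3/2}t$, whereas the bound obtained from $\psi$ is of order $1/\ln(1/t)$. Note also that (3.2) supplies the hypotheses on $B_k$ in the R-linear convergence theorem [1, Thm. 3.1]. The global convergence result of [1] can thus be proved without determinants.

Next we consider the cost of backtracking. Given $\eta,\tau\in(0,1)$, the *Armijo rule* takes for $\alpha_k$ the first of $1,\tau,\tau^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le f(x_k)+\eta\alpha g_k^Td_k. \tag{3.3}$$

Since $g_k^Td_k=-q_k\|d_k\|^2$, Assumption 3.1 shows that

$$\text{(3.3) holds if } M\alpha\le2(1-\eta)q_k,\quad\text{and fails if } m\alpha>2(1-\eta)q_k. \tag{3.4}$$

The determinant argument bounds the average number of trials, but it allows the $k$th iteration to need a number proportional to $k$. We can now exclude this.

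**Corollary 3.1.** *Let $f$ satisfy Assumption* 3.1, *and let the BFGS method use the Armijo rule. For all integers $k\ge1$ and $i\ge0$, the proportion of the first $k$ iterations that reject more than $i$ trial steplengths is at most*

$$\frac{MC_2}{2(1-\eta)}\,\tau^{i}.$$

*In particular, iteration $k$ needs $O(\ln (k+1))$ function evaluations.*

*Proof.* If iteration $j$ rejects $\tau^i$, then $1/q_j>2(1-\eta)/(M\tau^i)$ by (3.4). The bound now follows from (2.10). When it is less than $1/k$, there is no such iteration. □

For a fixed function with a continuous Hessian, (3.1) can be improved slightly by combining Theorem 3.1 with the function $\psi$.

**Corollary 3.2.** *Suppose, in addition to the hypotheses of Theorem* 3.1, *that $f$ is twice continuously differentiable and $x_k\to x_*$. Then $\operatorname{cond}(B_k)=o(k^2)$ and $1/\cos\theta_k=o(k)$.*

*Proof.* Let $G=\nabla^2f(x_*)$, $\tilde s_k=G^{1/2}s_k$, $\tilde y_k=G^{-1/2}y_k$ and $\tilde B_k=G^{-1/2}B_kG^{-1/2}$. Dropping the nonpositive terms in [1, (3.22)] gives

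$$\psi(\tilde B_{k+1})-\psi(\tilde B_k)\le\frac{\|\tilde y_k\|^2}{\tilde y_k^T\tilde s_k}-1-\ln\frac{\tilde y_k^T\tilde s_k}{\|\tilde s_k\|^2}.$$

The right side tends to zero, because $\|\tilde y_k-\tilde s_k\|/\|\tilde s_k\|\to0$. Since $\operatorname{tr}B\le2\psi(B)$ for positive definite $B$, we conclude that $\|B_k\|=o(k)$. The result follows from $\|H_k\|\le C_2k$ and $1/\cos^2\theta_k\le\|B_k\|\|H_k\|$. □

## 4. Sharpness of the bounds

In this section we show that iterates as bad as §3 permits do occur. To treat all the bounds at once, we define

$$\Gamma_j=\min\{1/\cos\theta_j,\ 1/q_j,\ q_{j+1},\ \|B_j\|\}.$$

Since $\|H_j\|\ge1/q_j$, we also have $\|H_j\|\ge\Gamma_j$ and $\operatorname{cond}(B_j)\ge\Gamma_j^2$.

**Theorem 4.1.** *Let $n\ge3$ and $0<m<1<M$. Consider the BFGS method with $B_1=I$ and the Armijo rule, where $0<\eta<\frac12$ and $0<\tau\le\frac12$.*

(a) *There are a function $f$ satisfying Assumption* 3.1, *a starting point, and $c>0$ such that $\max_{j\le k}\Gamma_j\ge ck$ for all sufficiently large $k$.*

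(b) *For every positive sequence $\omega_k\to0$ there are a twice continuously differentiable $f$ satisfying Assumption* 3.1 *and a starting point such that, along an infinite subsequence,*

$$\Gamma_k\ge\omega_kk,\qquad \frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to1.$$

It suffices to treat $n=3$, since further variables can be added to $f$ through half the sum of their squares and started at zero.

We choose the gradients first and find the function afterwards. A *formal iteration* starts from a positive definite $B=H^{-1}$ and a vector $g\ne0$. It selects $\alpha>0$ and $g_+\ne0$, sets $s=-\alpha Hg$ and $y=g_+-g$, subject to $y^Ts>0$, and applies (1.2). The following lemma describes one cycle of the construction.

**Lemma 4.1.** *Let $n=3$, $0<\epsilon\le1/100$ and $\epsilon'>0$, and let $N$ be an integer with $\tau N\epsilon^4\ge2$. From any $B$ and $g\neq0$ with $\|H-I\|\le\epsilon$, there is a sequence of at least $N+2$ and at most $8N+9$ formal iterations with the following properties.*

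(i) *All but the last two iterations have $\alpha=1$, $\|s+g\|\le5\epsilon\|g\|$ and $\|g_+\|\le5\epsilon\|g\|$.*

(ii) *The last two, numbered $j$ and $j+1$, have $y=s$ and $\|s\|\le2\epsilon\|g\|$. The steplength $\alpha_j$ is a positive integer power of $\tau$, $|\alpha_j/q_j-1|\le\epsilon$, and $\alpha_{j+1}=1$.*

(iii) $\Gamma_j\ge\tau N\epsilon^3/4$.

(iv) *The final matrix satisfies $\|H-I\|\le\epsilon'$.*

*Proof.* We use three kinds of iteration, the first of which depends on a small parameter $\delta$:

- (T) $\alpha=1$ and $g_+=\delta\|g\|\,a/\|a\|$, for a prescribed vector $a\ne0$;
- (S) $\alpha=1$ and $g_+=(1-\gamma)g$, for a prescribed positive $\gamma\ne1$;
- (Q) $\alpha$ is prescribed and $g_+=g+s$.

The update is unchanged when $s$ and $y$ are multiplied by a common factor, so each iteration acts on the pair $(B,g/\|g\|)$. The action of (T) extends continuously to $\delta=0$. There $y=Bs$, so $B$ is unchanged, and the direction of the gradient is replaced by that of $a$.

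We first construct the cycle for $\delta=0$. Call (T) followed by (S) the *move* $(a,\gamma)$. In (S) we have $y=\gamma Bs$, so the move produces

$$B_+=B+(\gamma-1)\frac{aa^T}{a^THa},\qquad H_+=H+\Big(\frac1\gamma-1\Big)\frac{Haa^TH}{a^THa}. \tag{4.1}$$

A move with $\gamma=1$ is simply omitted. All our moves will satisfy

$$\|Ha-a\|\le\epsilon\|a\|,\qquad \max\{\gamma,1/\gamma\}\le1+2\epsilon. \tag{4.2}$$

Since $H_+a=Ha/\gamma$, this implies $\|H_+a-a\|\le4\epsilon\|a\|$. Every (T) will either begin the cycle or follow a move. Consequently, all iterations (T) and (S) will satisfy

$$\|s+g\|\le4\epsilon\|g\|,\qquad \|g_+\|\le2\epsilon\|g\|. \tag{4.3}$$

If $Ha=ha$ with $|h-1|\le\epsilon$, the move $(a,h)$ satisfies (4.2). It replaces this eigenvalue by 1 and changes nothing else. We call it a *reset*. The cycle begins with at most three resets, which give $B=I$.

Suppose now that $B$ has orthonormal eigenvectors $e,v,u$ with eigenvalues $1,\lambda,1/\lambda$, where $\lambda\ge1$. Let $\bar\gamma=1+\epsilon(1+\epsilon^2/\lambda)$. The move with $a=e+\epsilon v$ and $\gamma=\bar\gamma$ satisfies (4.2), and by (4.1) it gives

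$$B_+=B+\epsilon(e+\epsilon v)(e+\epsilon v)^T.$$

Let $\nu\le\lambda'$ be the eigenvalues of $B_+$ on the span of $e$ and $v$. On this plane $B_+\succeq I$, and the Rayleigh quotients at $e$ and $v$ show that

$$1\le\nu\le1+\epsilon,\qquad \lambda'\ge\lambda+\epsilon^3.$$

We reset the eigenvalue $\nu$, and denote its unit eigenvector by $e'$.

Next we make the move with $a=B(e'+\epsilon u)=e'+(\epsilon/\lambda)u$ and $\gamma=1/\bar\gamma$. It satisfies (4.2) and gives

$$H_+=H+\epsilon(e'+\epsilon u)(e'+\epsilon u)^T.$$

On the span of $e'$ and $u$ this is the same $2\times2$ matrix as before, so its eigenvalues are $\nu$ and $\lambda'$. After one more reset, $B$ has eigenvalues $1,\lambda',1/\lambda'$.

We repeat these four moves $N$ times. Then $B$ has eigenvalues $1,\lambda,1/\lambda$ with $\lambda\ge1+N\epsilon^3$. Let $E$ be the plane belonging to $\lambda$ and $1/\lambda$. Choose a power $q$ of $\tau$ such that

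$$2/\lambda\le q<2/(\tau\lambda).$$

By the assumption on $N$ we have $q<\epsilon$. Since $1/\lambda<q<\lambda$, there is a unit vector $d\in E$ with $d^TBd=q$. The Cayley–Hamilton theorem on $E$ gives

$$\|Bd\|^2=(\lambda+1/\lambda)q-1\ge1.$$

Apply (T) with $a=-Bd$, and let $j$ be the index of the next iteration. Up to a positive factor, $g_j=-Bd$ and $d_j=d$. Thus $q_j=q$ and $1/\cos\theta_j=\|Bd\|/q\ge1/q$.

Iteration $j$ is (Q) with $\alpha_j=q$, so that $s_j=y_j=qd$ and $\|s_j\|\le q\|g_j\|$. The plane $E$ remains invariant and $B_{j+1}d=d$. The update multiplies the determinant by $y_j^Ts_j/s_j^TB_js_j=1/q$, so the other eigenvalue on $E$ is $1/q$. The vector $g_{j+1}=-Bd+qd$ is nonzero, lies in $E$, and is orthogonal to $d$. It is therefore an eigenvector for $1/q$.

Iteration $j+1$ is (Q) with $\alpha_{j+1}=1$. It gives $s_{j+1}=-qg_{j+1}$, $q_{j+1}=1/q$, $g_{j+2}\ne0$ and $B_{j+2}=I$. Since $\|B_j\|=\lambda\ge 2/q$, we have

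$$\Gamma_j=1/q>\tau N\epsilon^3/2.$$

The cycle has at most $2(3+4N)+3=8N+9$ iterations, and clearly at least $N+2$.

Now keep this finite list of iterations, with its vectors $a$ and numbers $\gamma$ and $\alpha$, and let $\delta>0$. All the gradients are then nonzero for small $\delta$. The matrices, the gradient directions, and the ratios $s/\|g\|$ and $g_+/\|g\|$ depend continuously on $\delta$ at $\delta=0$. There the inequalities in (i)–(iv), as well as $y^Ts/\|g\|^2>0$, hold strictly. Hence they hold for all sufficiently small $\delta>0$. □

To turn formal iterations into a run of the method, we add disjoint local corrections to a quadratic. This device is used for BFGS with exact line searches by Xu and Hu [13]; see also Liu, Li and Wen [7] for a related construction.

*Proof of Theorem* 4.1. Let $1/100\ge\epsilon_1\ge\epsilon_2\ge\cdots>0$, and let the integers $N_\ell$ satisfy

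$$\tau N_\ell\epsilon_\ell^4\ge2,\qquad N_{\ell+1}\ge2N_\ell.$$

Starting from $B_1=I$ and any $g_1\ne0$, we apply Lemma 4.1 repeatedly, with $(\epsilon,\epsilon',N)=(\epsilon_\ell,\epsilon_{\ell+1},N_\ell)$. Let $j_\ell$ be the index $j$ of the $\ell$th cycle. Then

$$N_\ell\le j_\ell\le34N_\ell,\qquad \Gamma_{j_\ell}\ge\tau N_\ell\epsilon_\ell^3/4. \tag{4.4}$$

We write $\epsilon(i)=\epsilon_\ell$ when iteration $i$ belongs to cycle $\ell$.

Divide the indices into groups. Each triple $\{j_\ell,j_\ell+1,j_\ell+2\}$ is a group, and every other index is a group by itself. Let $\mathcal I$ be the set of first indices of the groups. If $k$ belongs to the group of $i\in\mathcal I$, then (ii) gives

$$\|g_k-g_i\|\le5\epsilon(i)\|g_i\|.$$

The iteration that leaves a group satisfies (i). Hence $\|g_i\|$ decreases by a factor of at least 10 from one element of $\mathcal I$ to the next.

Iterations satisfying (i) have $\|s-y\|\le10\epsilon\|g\|$, and the others have $s=y$. We may therefore define

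$$c_k=\sum_{l\ge k}(s_l-y_l),\qquad x_k=g_k-c_k.$$

Then $x_{k+1}-x_k=s_k$, and for $k$ in the group of $i\in\mathcal I$,

$$c_k=c_i,\qquad \|c_i\|\le12\epsilon(i)\|g_i\|,\qquad \|x_k-g_i\|\le17\epsilon(i)\|g_i\|<\tfrac14\|g_i\|. \tag{4.5}$$

Fix an infinitely differentiable function $\zeta$ with $\zeta(x)=1$ for $\|x\|\le\frac14$ and $\zeta(x)=0$ for $\|x\|\ge\frac12$, and put

$$f(x)=\tfrac12\|x\|^2+\sum_{i\in\mathcal I}\zeta\Big(\frac{x-g_i}{\|g_i\|}\Big)\,c_i^T(x-g_i). \tag{4.6}$$

The $i$th term is supported in the shell $\frac12\|g_i\|\le\|x\|\le\frac32\|g_i\|$, and these shells are disjoint. By (4.5), $\nabla f(x_k)=x_k+c_k=g_k$ for all $k$.

By (4.5) again, the value, gradient and Hessian of the $i$th term are bounded in norm by $K\epsilon(i)\|x\|^2$, $K\epsilon(i)\|x\|$ and $K\epsilon(i)$, respectively, where $K$ depends only on $\zeta$. Thus $f$ is continuously differentiable, $\nabla f(0)=0$, and $\nabla f(x)-x$ is Lipschitz continuous with constant $K\epsilon_1$. For small $\epsilon_1$, Assumption 3.1 holds with the constants $1-K\epsilon_1\ge m$ and $1+K\epsilon_1\le M$, and $x_*=0$. If $\epsilon_\ell\to0$, the same estimates show that $f$ is twice continuously differentiable, with $\nabla^2f(0)=I$.

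We next check that the Armijo rule selects the prescribed steplengths, using (3.4) with the constants $1\mp K\epsilon_1$. There are three cases:

- An iteration satisfying (i) has $\alpha_k=1$ and $q_k=-g_k^Ts_k/\|s_k\|^2\ge(1-5\epsilon_1)/(1+5\epsilon_1)^2$.
- Iteration $k=j_\ell$ has $\alpha_k\le(1+\epsilon_1)q_k$.
- Iteration $k=j_\ell+1$ has $\alpha_k=1$ and $q_k\ge\Gamma_{j_\ell}\ge1$.

Since $2(1-\eta)>1$, all these steplengths are acceptable when $\epsilon_1$ is small. At iteration $k=j_\ell$, every earlier trial is at least $\alpha_k/\tau\ge2(1-\epsilon_1)q_k$. It is rejected provided that $(1-K\epsilon_1)(1-\epsilon_1)>1-\eta$.

We fix $\epsilon_1$ so small that all these conditions hold. By induction, the BFGS method applied to (4.6) from $x_1$ then generates exactly the sequences we have constructed.

For (a), take $\epsilon_\ell=\epsilon_1$ and $N_{\ell+1}=2N_\ell$. Every large $k$ satisfies $34N_\ell\le k<68N_\ell$ for some $\ell$, and (4.4) gives $\max_{j\le k}\Gamma_j\ge\tau\epsilon_1^3k/272$.

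For (b), take $\epsilon_\ell=\epsilon_1/\ell$, and take $N_\ell$ so large that $\omega_k\le\tau\epsilon_\ell^3/136$ for all $k\ge N_\ell$. Then (4.4) gives $\Gamma_k\ge\omega_kk$ for $k=j_\ell$. For these indices $\|s_k\|\le2\epsilon_\ell\|g_k\|\le2M\epsilon_\ell\|x_k\|$, so $\|x_{k+1}\|/\|x_k\|\to1$. □

Part (a) shows that the orders in (2.9) and (3.1) are exact. It also shows that the mean of $(1/\cos\theta_j)^r$ can be unbounded for every $r>1$, so the exponent in (2.11) cannot be raised.

The dependence on $p$ in (3.2) is exact as well. If $k$ is the largest integer below $1/(1-p)$, then $\lceil pk\rceil=k$, so all of the first $k$ iterates must satisfy (1.5). For the function in (a), this forces $\beta_1$, $\beta_2$ and $1/\beta_3$ to be $O(1-p)$ as $p\to1$.

Truncating the sum in (4.6) gives an infinitely differentiable function that satisfies the same Hessian bounds and reproduces any given finite number of iterations. Additional smoothness therefore does not improve bounds that depend only on $m$, $M$ and $B_1$.

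Part (b) shows that no rate can be attached to Corollary 3.2. Its function satisfies the assumptions of [1, Cor. 3.1]. Under those assumptions, then, one cannot take $p=1$ in (1.5), even with constants that depend on the run, and the R-linear convergence proved there cannot be strengthened to Q-linear convergence.

## 5. Final remarks

The theorem on good iterates in [1] makes no use of the way the steps are chosen, and at that level of generality its exponential constants are unavoidable. We have shown that they become polynomial when the update is used in the BFGS method, with steps that do not increase a uniformly convex objective with a Lipschitz gradient. The orders in $k$ and $1-p$ are exact for $n\ge3$. We have not tried to optimize the dependence on $\kappa$, and we do not claim to improve the linear convergence factors obtained from $\psi$ in [6] and [11].

Part of the argument extends to other updates. Suppose that $B_{k+1}$ satisfies the secant equation and is at least as large, in the semidefinite ordering, as the BFGS update of $B_k$. This covers every member of the Broyden class with a nonnegative parameter, including DFP. Then (2.1) and (2.6) hold with $\preceq$ in place of equality, and the proofs of $\|H_k\|\le C_2k$, of $\sum_{j\le k}1/q_j\le C_2k$ and of Corollary 3.1 are unchanged. Our estimates involving $C_1$ do use the BFGS formula, and we do not know whether (2.11) holds, with inexact line searches, for the updates strictly between BFGS and DFP.
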